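\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,algorithm}

\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Exact Sparse Optimization and Linear Programming under Column Partition:
Lower and Upper Bounds on the Communication per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many bits $p$ agents must exchange to solve basis pursuit (BP), LASSO, or a linear program exactly, when each agent holds at most $n$ columns of a matrix with $m$ rows and $L$-bit integer entries. We show that on every connected network, every randomized scheme needs $\Omega(p \min\{n,m\}\, mL)$ bits in the worst case, provided that $m\ge 1000$, $L\ge 25\log_2 m$, and $p\ge 2\lceil 2m/n\rceil$. The bound allows any number of rounds and also holds for basis pursuit denoising. Hence, in this range, if $n\le m$ and a coordinator is available, then sending it the whole matrix is optimal up to a constant factor. For arbitrary $n$, we develop a randomized dual scheme that uses $\wt O(p\,m^{5/2}L+\Delta m^5L^2)$ bits on a network of diameter $\Delta$. The scheme needs no conditioning assumption, but its local computation is unrestricted. When both $p$ and $n$ are large, the cost per agent of exact linear programming in the coordinator model therefore lies between $m^2L$ and $m^{5/2}L$, up to logarithmic factors. The earlier bounds were $mL$, for schemes with few rounds, and $m^3L$.
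\end{abstract}

%
\section{Motivation and Introduction} \label{sect:introduction}

Large sparse recovery problems are often stored by columns, with different features kept on different devices. As a model case, take the LASSO
$\min_{x\in\R^N}\frac12\|Ax-b\|_2^2+\lambda\|x\|_1$,
where $A\in\R^{m\times N}$ and $N\gg m$. Each of $p$ agents knows $b$, $\lambda$, and at most $n$ columns of $A$, and wants its own block of an optimal solution. Shen, Hu and Hathibelagal Kammara \cite{ShenHuK20}, following work on distributed basis pursuit \cite{Mota12}, treat this problem and its relatives through their dual problems, which have only $m$ variables. In their schemes the agents repeatedly exchange vectors in $\R^m$, no column is transmitted, and an exact solution is obtained in the limit.

This raises a basic question: how much communication can be saved by leaving the columns where they are? Suppose that the entries of $A$ have $L$ bits. An agent can disclose all its data with $O(nmL)$ bits, and two scenarios are of interest. In the first, the agents are small devices and $n\le m$, as in the experiments of \cite{ShenHuK20}. Here one asks whether any exact scheme is cheaper than collecting the matrix. In the second, $n$ is very large, and one asks for the least cost per agent that is independent of $n$. Since the number of agents is large in both scenarios, our main concern is the term of the total cost that is proportional to $p$.

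The study of the bit cost of distributed convex optimization goes back to \cite{TsitsiklisLuo87}. The closest results concern linear programs in $m$ variables whose constraints are divided among agents that talk to a coordinator; the dual of basis pursuit is such a program. Vempala, Wang and Woodruff \cite{VWW20} solve these programs exactly with $\wt O(pm^3L+m^4L)$ bits by Clarkson's algorithm \cite{Clarkson95}; see also \cite{AKZ19}. They prove a lower bound $\wt\Omega(pL)$ in constant dimension, and show that consistent linear equations need only $\wt O(pm+m^2L)$ bits. Ghadiri et al.\ \cite[Theorem 1.16]{Ghadiri24} prove a lower bound $\Omega(pmL)$ for linear feasibility, assuming $O(L/\log L)$ rounds per agent unless $m$ is constant. They also compute approximate solutions with $\wt O(pm^{3/2}L+m^2L)$ bits when the conditioning and the inverse accuracy are polynomially bounded. Tight bit bounds for feature-distributed regression with a statistical accuracy target appear in \cite{FD26}. To our knowledge, the cost per agent of an exact solution has thus been located only between $mL$ and $m^3L$.

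We improve both ends of this range.
\begin{itemize}
\item[(i)] Let $m\ge1000$, $L\ge25\log m$, and $p\ge2\lceil 2m/n\rceil$. On any connected network, and with any number of rounds, solving basis pursuit, LASSO, or basis pursuit denoising exactly takes $\Omega(p\min\{n,m\}\,mL)$ bits in the worst case. So does deciding linear feasibility (Theorem~\ref{thm:lower}). For $n\le m$ this is the size of the input, which settles the first scenario in the coordinator model.
\item[(ii)] For every $n$, basis pursuit, LASSO, and linear programs can be solved exactly, with probability $0.99$, using $\wt O(pm^{5/2}L+\Delta m^5L^2)$ bits on a network of diameter $\Delta$ (Theorem~\ref{thm:upper}). In the coordinator model this improves on \cite{VWW20} when $p\gg m^2L$. The gain is a factor $\sqrt m$, up to logarithms, when $p\ge m^{5/2}L$.
\end{itemize}
By (i), the per-agent cost $\wt O(m^{3/2}L)$ of \cite{Ghadiri24} cannot be extended to exact solutions of arbitrary instances. The hard instances contain exponentially close ties, so (i) makes no claim about a fixed accuracy. The scheme in (ii) uses a root agent and is not claimed to run in polynomial time. For $n>m$, a gap of at most $\sqrt m$, up to logarithms, remains between the two per-agent bounds.

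The lower bound exploits the fact that $O(m)$ columns with $L$-bit entries can define a dual solution with $\Theta(m)$ independent layers of digits. We give each agent one column per layer, whose dual constraint cancels the earlier layers exactly and compares an inner product with a threshold. Approximate inner products also underlie the lower bound in \cite{Ghadiri24}, and a related smoothing argument appears in \cite{HHL20}. We add up the costs of the layers by the information method of \cite{BJKS04}, with the two-sided conditioning of \cite{BBCR13}. The upper bound combines Clarkson's reweighting, applied to agents, with centroid cuts \cite{Levin65}. Its new feature is that it does not broadcast a vertex in every round. It broadcasts short codes of interior points of a sublevel set, and refreshes the codebook only $\wt O(\sqrt m)$ times by means of the quantitative Helly theorem \cite{Naszodi16}. The right sublevel set depends on the unknown optimal value, and a simple up-and-down rule tracks it.

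Section~\ref{sect:formulation} describes the problems and the communication model. The lower bound is proved in Section~\ref{sect:lower}. The dual scheme is constructed in Section~\ref{sect:scheme} and analyzed in Section~\ref{sect:overall}, where exact regularization extends it from the LASSO to basis pursuit and linear programs. Section~\ref{sect:conclusions} concludes.

{\it Notation}. The columns of $A$ are $a_1,\ldots,a_N$. The function $\log$, entropy $H(\cdot)$, and mutual information $I(\cdot\,;\cdot)$ are to base two. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and in our bounds $\wt O(\cdot)$ hides powers of $\log(mpL)$. We write $v_{<k}$ for $(v_1,\ldots,v_{k-1})$, and define $v_{>k}$, $v_{\le k}$, $v_{\ge k}$ likewise. Lebesgue measure is denoted by $\vol$, and $t_\pm:=\max(\pm t,0)$.

%
\section{Problem Formulation and Solution Properties} \label{sect:formulation}

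In the following four problems all data are integers of absolute value at most $2^L$, where $L\ge1$, and $\lambda,\sigma>0$.

\gap

\noindent $\bullet$ {\bf Basis Pursuit (BP)}. Minimize $\|x\|_1$ subject to $Ax=b$, where $b$ is in the range of $A$. The dual problem is to maximize $b^Ty$ subject to $\|A^Ty\|_\infty\le1$.

\gap

\noindent $\bullet$ {\bf LASSO}. Minimize $\frac12\|Ax-b\|_2^2+\lambda\|x\|_1$. The dual problem is to maximize $b^Ty-\frac12\|y\|_2^2$ subject to $\|A^Ty\|_\infty\le\lambda$.

\gap

\noindent $\bullet$ {\bf Basis Pursuit Denoising (BPDN)}. Minimize $\|x\|_1$ subject to $\|Ax-b\|_2\le\sigma$. The dual problem is to maximize $b^Ty-\sigma\|y\|_2$ subject to $\|A^Ty\|_\infty\le1$.

\gap

\noindent $\bullet$ {\bf Linear Program (LP)}. Maximize $b^Ty$ subject to $a_j^Ty\le c_j$ for $j=1,\ldots,N$. The agent holding $a_j$ also holds $c_j$.

\gap

Up to the sign of $y$, these dual problems are those of \cite[Section 4]{ShenHuK20}. If $A$ has full row rank, then strong duality holds for BP, LASSO and BPDN. Moreover, $x_j=0$ in every primal solution whenever the constraint of $a_j$ is strict at a dual solution.

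\gap

\noindent $\bullet$ {\bf Communication Model}. The $p\ge2$ agents are the vertices of a known connected graph of diameter $\Delta$. Each holds at most $n$ columns, and all know $b,\lambda,\sigma$. Local computation is free. Agents send nonempty bit strings along edges, at the start or on receiving a message. There is no clock, and the delivery rule does not depend on the data, so that silence carries no information. A scheme halts almost surely on every input.

The {\em transcript} $\Pi_i$ is the ordered record of the messages sent and received by agent $i$, with edge labels if the agent has several edges. Its length in bits is $|\Pi_i|$, and the {\em cost} of a run is $\sum_i|\Pi_i|$. In the {\em coordinator model} the agents are the leaves of a star whose center holds no data; the cost is then just the number of bits sent. Our results cover this model, with $\Delta=2$.

A scheme {\em solves} BP, LASSO or BPDN if, on every input and with probability at least $2/3$, the agents output their blocks of one optimal solution. It solves LP if, in the same sense, a designated vertex outputs an optimal $y$ or correctly reports infeasibility or unboundedness. The lower bound allows shared random bits, and the upper bound does not need them.

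We use two standard facts. First, regard agent $i$ as one party and the rest of the network as the other. Given the shared random bits, the probability of any value of $\Pi_i$ is a product of a function of the first party's input and a function of the second party's input. Thus independent inputs remain independent given $\Pi_i$; this is the {\em rectangle property}. Second, one can insert a direction mark before each message, add an end mark, and encode each symbol by three bits. This prefix code shows that
\begin{equation} \label{eqn:entropy_length}
 H(\Pi_i)\le 6\,\Ex|\Pi_i|+3 .
\end{equation}

Our scheme will be stated for the projection problem
\begin{equation} \label{eqn:projection}
 F_*:=\min_{y\in\R^m}\ f(y):=\tfrac12\|y-b\|_2^2 \quad\mbox{subject to}\quad a_j^Ty\le c_j,\quad j=1,\ldots,N .
\end{equation}
Here the entries of $a_j$ and $c_j$ are integers of absolute value at most $2^L$, and $c_j\ge1$. The integer vector $b$ may be larger. We fix an integer $\Lambda$ such that
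\[
 \Lambda\ge 2m(2L+\log m)+2 \qquad\mbox{and}\qquad \|b\|_2\le2^\Lambda .
\]
The dual of the LASSO has this form, with two constraints for each column. For a set $J$ of constraints, let $F(J)$ be the minimum of $f$ subject to $J$ alone, let $y_J$ be the minimizer, and put
\[
 S_J(\tau):=\{y \,|\, f(y)\le\tau,\ a_j^Ty\le c_j,\ \forall\, j\in J\}.
\]

\begin{proposition} \label{prop:soln_property}
For any set $J$ of constraints of (\ref{eqn:projection}), the following hold:
\begin{itemize}
\item[(i)] There is $I\subseteq J$ such that the vectors $a_j$, $j\in I$, are linearly independent, their constraints are active at $y_J$, and $b-y_J$ is a nonnegative combination of them. In particular, $|I|\le m$ and $y_I=y_J$;
\item[(ii)] $F(J)$ is a rational number with $O(\Lambda)$ bits. If $F(J)<F_*$, then $2^{-\Lambda}\le F_*-F(J)\le2^{2\Lambda}$;
\item[(iii)] If $F(J)<\tau\le\tau'$, then
$\displaystyle 0<\vol S_J(\tau')\le\Big(\frac{\tau'-F(J)}{\tau-F(J)}\Big)^m\vol S_J(\tau)$;
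\item[(iv)] $\vol S_J(F_*+1)\le2^{2m\Lambda}$. If $F(J)<F_*$, then $\vol S_J(F_*)\ge2^{-4m\Lambda}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) This follows from the optimality conditions and Carath\'eodory's theorem.

(ii) Let $A_I$ have the columns $a_j$, $j\in I$, and let $\rho:=A_I^Tb-c_I$. Then $2F(J)=\rho^T(A_I^TA_I)^{-1}\rho$. This number has denominator $\det(A_I^TA_I)\le(m4^L)^m$, by Hadamard's inequality. The same bound applies to $2F_*$, so a nonzero difference $F_*-F(J)$ is at least $\frac12(m4^L)^{-2m}\ge2^{-\Lambda}$. Also $0\le F(J)\le F_*\le f(0)\le2^{2\Lambda-1}$.

(iii) The cube $[-2^{-\Lambda},2^{-\Lambda}]^m$ satisfies all the constraints. Shrinking it towards $y_J$ shows that $S_J(\tau)$ has positive volume. By the convexity of $f$, shrinking $S_J(\tau')$ towards $y_J$ by the factor $(\tau-F(J))/(\tau'-F(J))$ yields a subset of $S_J(\tau)$.

(iv) The set $S_J(F_*+1)$ lies in a ball of radius $2^{\Lambda+1}$, so its volume is at most $2^{m(\Lambda+2)}\le2^{2m\Lambda}$. On the above cube $f\le2^{2\Lambda}$. Shrinking the cube towards $y_J$ by the factor $2^{-3\Lambda}$ gives a subset of $S_J(F(J)+2^{-\Lambda})$, which lies in $S_J(F_*)$ by (ii).
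\end{proof}

%
\section{Communication Lower Bound} \label{sect:lower}

Throughout this section, $m\ge1000$ and $L\ge25\log m$. Set
\[
 \nu:=\min\{n,\lfloor m/500\rfloor\},\quad d:=m-1-\nu,\quad s:=\lfloor L/5\rfloor,\quad
 \delta:=2^{-s},\quad Q:=2^{2s},\quad E:=Q^2 .
\]
These choices ensure that
\begin{equation} \label{eqn:parameters}
 d\ge\max\{997,\,480\nu\},\qquad s\ge48,\qquad 2^s\ge(384\pi d)^2 .
\end{equation}

\subsection{A Dual Solution with Many Layers} \label{subsect:instances}

Write $y=(z_0,z_1,\ldots,z_\nu,u)\in\R^{1+\nu+d}=\R^m$, and let $e_0$ be the unit vector of the coordinate $z_0$. We take $b=2e_0$ and $\lambda=\sigma=1$. For $v\in[0,1)^d$, let $\ol v:=\lfloor Qv\rfloor$, rounded entrywise.

Given $v_1,\ldots,v_\nu\in[0,1)^d$, define vectors $h_1,\ldots,h_{m-1}$ by
\[
 h_k^Ty:=Ez_k-z_{k-1}\quad(1\le k\le\nu),\qquad
 h_{\nu+j}^Ty:=u_j-\sum_{k=1}^\nu(\ol v_k)_j\,z_k\quad(1\le j\le d).
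\]
The $2(m-1)$ vectors $e_0\pm h_l$ are the {\em base columns}. The equations $z_0=1$ and $h_l^Ty=0$, $\forall\,l$, have the unique solution $y^\circ$ given by
\[
 z_k^\circ=E^{-k}\quad(0\le k\le\nu),\qquad u^\circ=\sum_{k=1}^\nu E^{-k}\,\ol v_k .
\]

\begin{lemma} \label{lem:base}
If $A$ consists of the base columns, then $y^\circ$ is the unique dual solution of each of BP, LASSO and BPDN.
\end{lemma}

\begin{proof}
The vectors $e_0,h_1,\ldots,h_{m-1}$ form a basis, so that $y^\circ=\alpha_0e_0+\sum_{l\ge1}\alpha_lh_l$. Multiplying by $(y^\circ)^T$ gives $\alpha_0=\|y^\circ\|_2^2\in[1,5/4]$. The $u$-coordinates give $\alpha_{\nu+j}=u_j^\circ\in[0,2/Q]$. For $1\le k\le\nu$, the coordinate $z_k$ gives
\[
 E\alpha_k=E^{-k}+\ol v_k^Tu^\circ+\alpha_{k+1}\mathbf 1\{k<\nu\}.
\]
Since $0\le\ol v_k^Tu^\circ\le2d$, backward induction yields $0\le\alpha_k\le(2d+1)/(E-1)$. Hence $\sum_{l\ge1}|\alpha_l|\le1/4$ by (\ref{eqn:parameters}).

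The gradients of the three dual objectives at $y^\circ$ are $b-\varrho y^\circ$, where $\varrho$ is $0$, $1$, and $1/\|y^\circ\|_2$, respectively. In each case $2-\varrho\alpha_0\ge\varrho\sum_{l\ge1}|\alpha_l|$, so the gradient is a nonnegative combination of the base columns. As $(e_0\pm h_l)^Ty^\circ=1$ for all $l$, the point $y^\circ$ is optimal.

For the LASSO, uniqueness follows from strict concavity. For BP, the constraints imply $z_0+|h_l^Ty|\le1$, so that $z_0=1$ forces $y=y^\circ$. For BPDN, the Euclidean norm is affine on the segment joining two maximizers, so they are positive multiples of each other. They coincide because the objective is homogeneous and its maximum $2-\|y^\circ\|_2$ is positive.
\end{proof}

Next, given $w_1,\ldots,w_\nu\in[0,1)^d$ and integers $t_1,\ldots,t_\nu$ in $\Tcal:=\{-2,\ldots,d/\delta+2\}$, define vectors $g_1,\ldots,g_\nu$ by
\[
 g_k^Ty:=\ol w_k^Tu-\sum_{j=1}^{k-1}\big(\ol w_k^T\ol v_j\big)z_j-\delta Q^2t_k\,z_k .
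\]
The vectors $e_0+g_k$ are the {\em test columns}. All base and test columns have integer entries of absolute value at most $2^{5s}\le2^L$. We call $t_k$ {\em high} if $t_k=\lfloor w_k^Tv_k/\delta\rfloor+2$, and {\em low} if $t_k=\lfloor w_k^Tv_k/\delta\rfloor-2$.

\begin{lemma} \label{lem:test}
If $t_k$ is high, then $0<(e_0+g_k)^Ty^\circ<1$. If $t_k$ is low, then $(e_0+g_k)^Ty^\circ>1$.
\end{lemma}

\begin{proof}
The first $k-1$ layers of $u^\circ$ cancel, which leaves
\[
 E^kg_k^Ty^\circ=\ol w_k^T\ol v_k-\delta Q^2t_k+\sum_{j>k}E^{k-j}\,\ol w_k^T\ol v_j .
\]
The last sum lies in $[0,2d]$, and $0\le Q^2w_k^Tv_k-\ol w_k^T\ol v_k\le2dQ$. Thus the right side is within $2dQ\le\delta Q^2/2$ of $Q^2(w_k^Tv_k-\delta t_k)$. The number $w_k^Tv_k-\delta t_k$ lies in $[-2\delta,-\delta)$ if $t_k$ is high, and is at least $2\delta$ if $t_k$ is low. Since $E^k\ge Q^2$, both claims follow.
\end{proof}

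Suppose $p\ge2\lceil2m/n\rceil$. We distribute the base columns among $\lceil2m/n\rceil$ agents. The other agents, at least $p/2$ in number, are {\em testers}. Each tester holds $\nu$ test columns, built from its own $w_k$'s and $t_k$'s and from the common $v_k$'s. Zero columns may be added so that every agent has exactly $n$ columns.

\begin{proposition} \label{prop:decision}
Consider BP, LASSO or BPDN with these columns.
\begin{itemize}
\item[(i)] If all thresholds are high, then the block of every tester is zero in every solution;
\item[(ii)] If one threshold of tester $i$ is low and all the other thresholds are high, then the block of tester $i$ is nonzero in every solution.
\end{itemize}
Further, the linear system $z_0=1$, $h_l^Ty=0$, $g_k^Ty\le0$, taken over all $l$, $k$ and all testers, is feasible in case (i) and infeasible in case (ii).
\end{proposition}

\begin{proof}
In case (i), $y^\circ$ is still a dual solution, and all test constraints are strict there. In case (ii), $y^\circ$ is the unique dual solution of the problem without the columns of tester $i$, and these columns make it infeasible. The dual feasible set is compact, so adding these columns strictly lowers the optimal value. By strong duality, every primal solution uses them. The last statement follows directly from Lemma~\ref{lem:test}.
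\end{proof}

The equations of this linear system amount to $2m$ inequalities, so they can be held by the agents that held the base columns.

\subsection{Information Needed by One Test Column} \label{subsect:information}

The following lemma says that the inner product of two independent vectors has a slowly varying density, unless one of the vectors is strongly concentrated.

\begin{lemma} \label{lem:smooth}
Let $Z\ge1$, and let $\varphi,\psi:[0,1)^d\to[0,Z]$ have integrals at most one. Then the image of the measure $\varphi(w)\psi(v)\,dw\,dv$ under $(w,v)\mapsto w^Tv$ has a density on $\R$ with Lipschitz constant at most $4\pi Z^{4/d}$.
\end{lemma}

\begin{proof}
The $L^2$-norms of $\varphi$ and $\psi$ are at most $\sqrt Z$. Let $\wh\varphi(\xi):=\int\varphi(w)e^{\mathrm i\xi^Tw}dw$. The Fourier transform of the image measure is $\chi(\omega)=\int\psi(v)\wh\varphi(\omega v)\,dv$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
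\[
 |\chi(\omega)|\le\min\big\{1,\ Z(2\pi/|\omega|)^{d/2}\big\}=\min\big\{1,\ (\omega_0/|\omega|)^{d/2}\big\},\qquad\omega_0:=2\pi Z^{2/d}.
\]
Since $d\ge8$, Fourier inversion yields a density whose derivative is bounded by
$\frac1{2\pi}\int|\omega\chi(\omega)|\,d\omega\le\omega_0^2/\pi=4\pi Z^{4/d}$.
\end{proof}

Let all the $v_k$'s, and the $w_k$'s of all testers, be independent and uniform on $[0,1)^d$, and let all thresholds be high. Denote by $\Prob^+$ the resulting joint law of the input and the run of a given scheme. All entropies and mutual informations below refer to $\Prob^+$.

Fix a tester $i$. From now on $w_k$ and $t_k$ belong to this tester. Let $O$ be the bit that equals one if it outputs a zero block; for LP, let $O$ equal one if the system is reported feasible. Let $R$ denote the shared random bits, and put
\begin{gather*}
 \Pi:=(\Pi_i,O),\qquad D_k:=\big(t_k,\ (\ol w_k^T\ol v_j)_{j<k}\big),\qquad D:=(D_1,\ldots,D_\nu),\\
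 X_k:=\big(R,\ w_{>k},\ v_{<k},\ D_{>k},\ t_k,\ \Pi\big).
\end{gather*}

\begin{proposition} \label{prop:one_column}
If the scheme solves BP, LASSO or BPDN, or decides linear feasibility, then
$I(w_k;X_k)+I(v_k;X_k)\ge ds/40$ for each $k=1,\ldots,\nu$.
\end{proposition}

\begin{proof}
We introduce two more laws, which differ from $\Prob^+$ only in how $t_k$ is chosen. Under $\Prob^-$ it is low. Under $\Prob^0$ it is uniform on $\Tcal$ and independent of all the vectors. Thus
\begin{equation} \label{eqn:likelihood}
 \frac{d\Prob^\pm}{d\Prob^0}=|\Tcal|\cdot\mathbf 1\big\{t_k=\lfloor w_k^Tv_k/\delta\rfloor\pm2\big\},\qquad|\Tcal|\le2d/\delta\le2^{2s}.
\end{equation}
By Proposition~\ref{prop:decision}, $\Prob^+(O=1)-\Prob^-(O=1)\ge1/3$.

We claim that under $\Prob^0$, the vectors $w_k$ and $v_k$ are independent given $X_k$. Condition first on $(R,w_{>k},v_{<k},t_k)$. Assign $w_{\le k}$ to tester $i$, and assign $v_{\ge k}$ and the vectors of the other testers to the rest of the network. These two inputs are independent. The second party can compute $D_{>k}$, which we regard as its opening message. Tester $i$ can compute $D_{\le k}$, and after that message it knows all its columns. The claim therefore follows from the rectangle property.

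Let $\varphi$ and $\psi$ be the conditional densities of $w_k$ and $v_k$ given $X_k$ under $\Prob^0$. They exist because we condition only on variables independent of $(w_k,v_k)$ and on discrete variables. Set
\[
 Z:=\delta^{-d/8},\qquad G:=\{\varphi(w_k)\le Z,\ \psi(v_k)\le Z\}.
\]
For a given $X_k$, apply Lemma~\ref{lem:smooth} to $\varphi\mathbf 1\{\varphi\le Z\}$ and $\psi\mathbf 1\{\psi\le Z\}$. The indicators in (\ref{eqn:likelihood}) restrict $w_k^Tv_k$ to two intervals of length $\delta$, which are translates of each other by $4\delta$. Since $O$ and $t_k$ are part of $X_k$, averaging over $X_k$ gives
\[
 \big|\Prob^+(O=1,\,G)-\Prob^-(O=1,\,G)\big|\le|\Tcal|\cdot\delta\cdot4\delta\cdot4\pi\delta^{-1/2}\le32\pi d\sqrt\delta\le\frac1{12}.
\]
Consequently $\Prob^+(G^c)\ge1/4$, and hence
\begin{equation} \label{eqn:positive_parts}
 \Ex^+\big(\log\varphi(w_k)\big)_++\Ex^+\big(\log\psi(v_k)\big)_+\ge\frac{\log Z}4=\frac{ds}{32}.
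\end{equation}

The prior density of $w_k$ is one. So $I(w_k;X_k)$ is the expected logarithm of the conditional density of $w_k$ under $\Prob^+$, and Gibbs' inequality gives $\Ex^+\log\varphi(w_k)\le I(w_k;X_k)$. To control the negative part, note that (\ref{eqn:likelihood}) implies
\[
 \Prob^+\big(\varphi(w_k)\le2^{-\theta}\big)\le|\Tcal|\,\Prob^0\big(\varphi(w_k)\le2^{-\theta}\big)\le2^{2s-\theta},\qquad\forall\,\theta\ge0 .
\]
Thus $\Ex^+(\log\varphi(w_k))_-\le2s+2$. The same bounds hold for $\psi(v_k)$. Substituting them into (\ref{eqn:positive_parts}), we obtain
$I(w_k;X_k)+I(v_k;X_k)\ge ds/32-4s-4\ge ds/40$.
\end{proof}

We now add up these estimates over the columns and the testers.

\begin{theorem} \label{thm:lower}
Let $m\ge1000$, $L\ge25\log m$, and $p\ge2\lceil2m/n\rceil$. On any connected network, and in the coordinator model, every scheme that solves BP, LASSO or BPDN has expected cost
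\[
 \Omega\big(p\,\min\{n,m\}\,mL\big)
\]
on some input with $b=2e_0$ and $\lambda=\sigma=1$. This holds even if each agent only has to report whether its block is zero. The same bound holds for deciding the feasibility of LP.
\end{theorem}

\begin{proof}
Write $W:=(w_1,\ldots,w_\nu)$ and $V:=(v_1,\ldots,v_\nu)$. By independence,
\[
 I(w_k;X_k)\le I(w_k;D,\Pi\mid R,V,w_{>k}),\qquad
 I(v_k;X_k)\le I(v_k;D,\Pi\mid R,W,v_{<k}).
\]
By the chain rule, each right side sums over $k$ to at most $H(D,\Pi)$. Proposition~\ref{prop:one_column} thus gives $H(D,\Pi)\ge\nu ds/80$. Each $t_k$ takes at most $2^{2s}$ values, and each $\ol w_k^T\ol v_j$ takes at most $2^{5s}$ values. Therefore $H(D)\le3\nu^2s\le\nu ds/160$, and so $H(\Pi)\ge\nu ds/160$. In view of (\ref{eqn:entropy_length}) and (\ref{eqn:parameters}),
\[
 \Ex^+|\Pi_i|\ge\frac16\Big(\frac{\nu ds}{160}-4\Big)\ge\frac{\nu ds}{1000}.
\]
This holds for each of the at least $p/2$ testers under the same law $\Prob^+$. Summing over them proves the theorem.
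\end{proof}

\begin{corollary} \label{coro:tight}
Under the assumptions of Theorem~\ref{thm:lower}, let $n\le m$ and $N=pn$. In the coordinator model, the least worst-case expected cost of solving BP, LASSO, or LP is $\Theta(NmL)$.
\end{corollary}

\begin{proof}
Only the upper bound remains. The agents send all their data. For BP and LASSO, the coordinator returns a solution with linearly independent supporting columns. By Cramer's rule its nonzero entries take $O(m^2L)$ bits in total, and $m\le N$.
\end{proof}

%
\section{A Column Partition based Dual Scheme for Large Networks} \label{sect:scheme}

We turn to the problem (\ref{eqn:projection}) with arbitrary $n$. Fix a root vertex, which is the center in the coordinator model, and a breadth-first spanning tree. The root collects a growing set $J$ of constraints. We abbreviate $F(J)$ by $F$ and $S_J(\tau)$ by $S(\tau)$, always for the current $J$.

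Clarkson's reweighting needs $O(m\log p)$ broadcasts of points that have objective value below $F_*$ and are rejected by only a small weight of agents. The usual choice is $y_J$, which can take order $m^2L$ bits to describe. We use instead points with $f(y)\le F+\gamma$, which serve equally well as long as $\gamma<F_*-F$.

\subsection{Short Codes for Deep Points} \label{subsect:codes}

Call a point $y$ of a convex body $S$ {\em deep} if every closed halfspace containing $y$ contains at least the fraction $e^{-2}$ of the volume of $S$.

\begin{lemma} \label{lem:codebook}
For every convex body $C\subset\R^m$ and every $h\ge1$, there is a finite set $\Ncal(C,h)$ with $\log|\Ncal(C,h)|=O(h+m\log(m+1))$ that contains a deep point of every convex body $S\subseteq C$ with $\vol S\ge2^{-h}\vol C$.
\end{lemma}

\begin{proof}
Let $c$ be the centroid of $S$, and let $S':=(mc+S)/(m+1)$. We first show that every $y=(mc+w)/(m+1)$ with $w\in S$ is deep. By Gr\"unbaum's inequality \cite{Grunbaum60}, the set $\{y'\in S\,|\,\xi^Ty'\ge\xi^Tc\}$ has volume at least $e^{-1}\vol S$ for every $\xi$. The map $y'\mapsto(my'+w)/(m+1)$ sends this set into $\{y'\in S\,|\,\xi^Ty'\ge\xi^Ty\}$, and it multiplies volumes by at least $e^{-1}$.

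By John's theorem, $S'$ contains an ellipsoid of volume at least $m^{-m}\vol S'\ge\varepsilon\vol C$, where $\varepsilon:=2^{-h}(m+1)^{-2m}$. Ellipsoids are defined by quadratic inequalities, so they have Vapnik--Chervonenkis dimension $O(m^2)$. The $\varepsilon$-net theorem \cite{HausslerWelzl87}, for the uniform distribution on $C$, provides $O(m^2\varepsilon^{-1}\log(1/\varepsilon))$ points that meet every ellipsoid in $C$ of volume at least $\varepsilon\vol C$. These points form the desired set.
\end{proof}

We fix one such codebook for each pair $(C,h)$. To tell the agents which codebook to use, we rely on the quantitative Helly theorem of Nasz\'odi \cite{Naszodi16}. It states that there is an absolute constant $c_0\ge1$ with the following property. If finitely many convex sets in $\R^m$ have an intersection of positive finite volume, then some $2m$ or fewer of them have an intersection whose volume is larger by a factor of at most $(c_0m)^{2m}$.

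Apply this theorem to the halfspaces in $J$ and the ball $\{y\,|\,f(y)\le\tau\}$, where $\tau>F$. We obtain $J'\subseteq J$ such that
\begin{equation} \label{eqn:frame}
 |J'|\le2m,\qquad\vol S_{J'}(\tau)\le(c_0m)^{2m}\vol S_J(\tau).
\end{equation}

\subsection{The Scheme and Its Cost} \label{subsect:algorithm}

The parameters are
\begin{gather*}
 \kappa:=\lceil\Lambda/\sqrt m\,\rceil,\qquad K:=m\kappa,\qquad r:=\lceil\sqrt m\,\rceil,\qquad B:=\lceil\sqrt m\,(8\log p+67)\rceil,\\
 h:=7K+2m\log(c_0m),\qquad\eta:=\frac1{12m},\qquad q:=\big\lceil\eta^{-1}\ln\big(100Br(35K+1)\big)\big\rceil .
\end{gather*}
Note that $\kappa\ge4$ and $K\ge\Lambda\ge m\log(m+1)$. A point of a codebook $\Ncal(C,h)$ is therefore specified by $O(K)$ bits.

Each agent has a weight, initially one. An agent {\em rejects} a point if the point violates one of its constraints. To {\em poll} a point, the root sends its code to $q$ agents, drawn independently with probabilities proportional to their weights. Each of them returns a violated constraint if it has one. The point {\em passes} if no constraint is returned.

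Algorithm~\ref{algo:main} works in $B$ blocks, each with one codebook and at most $r$ rounds. The variable $\Gamma$ is a guess of the scale of $F_*-F$. It is lowered after a completed block and raised after an aborted block.

\begin{algorithm}[ht]
\caption{Dual Scheme with Reweighting and Coded Broadcasts}
\label{algo:main}
Set $J:=\emptyset$ and $\Gamma:=1$. Run the following block $B$ times, and then output $y_J$.
\begin{enumerate}
\item Set $\tau:=F+\Gamma$, $\gamma:=2^{-2\kappa-1}\Gamma$, and $v_0:=\vol S(\tau)$. Broadcast $\tau$ and a set $J'$ satisfying (\ref{eqn:frame}). The codebook of this block is $\Ncal:=\Ncal(S_{J'}(\tau),h)$.
\item Perform $r$ rounds. In each round, set $U:=\tau$ and repeat the following steps.
 \begin{enumerate}
 \item If $F\ge\tau-\gamma$ or $\vol S(\tau)<2^{-4K}v_0$, set $\Gamma:=2^\kappa\Gamma$ and {\em abort} the block.
 \item If $U\le F+\gamma$, broadcast $\wh y$ and end the round. Every agent that rejects $\wh y$ doubles its weight.
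 \item Poll a point $y\in\Ncal$ that is deep in $S(U)$. If it passes, set $U:=f(y)$ and $\wh y:=y$. Otherwise, add one returned constraint to $J$.
 \end{enumerate}
\item If all $r$ rounds have ended, the block is {\em completed}; set $\Gamma:=2^{-\kappa}\Gamma$.
\end{enumerate}
\end{algorithm}

\begin{lemma} \label{lem:round}
Algorithm~\ref{algo:main} is well defined, and the following hold:
\begin{itemize}
\item[(i)] Each round has at most $35K+1$ polls;
\item[(ii)] Each broadcast point $\wh y$ has passed a poll in the same round and satisfies $f(\wh y)\le F+\gamma$;
\item[(iii)] With probability at least $0.99$, every broadcast point is rejected by at most the fraction $\eta$ of the current total weight.
\end{itemize}
\end{lemma}

\begin{proof}
When Step 2(c) is reached, $F+\gamma<U\le\tau$ and $\vol S(\tau)\ge2^{-4K}v_0$. Since $\tau-F\le\Gamma$, Proposition~\ref{prop:soln_property}(iii) gives
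\[
 v_0\ge\vol S(U)\ge(\gamma/\Gamma)^m\vol S(\tau)\ge2^{-7K}v_0 .
\]
By (\ref{eqn:frame}) and Lemma~\ref{lem:codebook}, the required deep point exists.

(i) After a poll, the new $S(U)$ is a subset of the old one, and lies on one side of a hyperplane through $y$. This hyperplane is parallel to the added constraint or tangent to the new sublevel ball of $f$. As $y$ is deep, the volume is multiplied by at most $1-e^{-2}<2^{-1/5}$. The displayed bounds now give (i).

(ii) At a broadcast, $U\le F+\gamma<\tau$. Hence $U$ has been lowered in this round, and $U=f(\wh y)$.

(iii) Conditionally on the past, a point rejected by more than the fraction $\eta$ of the weight passes with probability at most $e^{-\eta q}$. Weights are constant within a round. A union bound over the at most $Br(35K+1)$ polls proves the claim.
\end{proof}

\begin{proposition} \label{prop:cost}
Suppose that $\Lambda=O(m(L+\log m))$. Then every run of Algorithm~\ref{algo:main} has cost
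\begin{equation} \label{eqn:cost}
 O\big(p\,m^{5/2}\,(L+\log(mp))\log p\big)+\wt O\big(\Delta\,m^5L^2\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $\ell:=L+\log(mp)$. We have $B=O(\sqrt m\log p)$, $Br=O(m\log p)$, and $K=O(m^{3/2}\ell)$. Each tree edge carries $B$ broadcasts from Step 1. They have $O(m^2\ell)$ bits each, because $\tau$ is described by $F$ and the exponent of $\Gamma$. The edge also carries at most $Br$ broadcast points, with $O(K)$ bits each. After each round, every vertex reports the total weight of its subtree to its parent. This integer is at most $p2^{Br}$ and has $O(m\log p)$ bits. Together, these messages give the first term of (\ref{eqn:cost}).

To sample an agent, the root sends the code of $y$ down the tree. Each vertex keeps it or forwards it to one child, with probabilities given by its own weight and the subtree weights. The answer returns along the same path. One sample thus costs $O(\Delta m^{3/2}\ell)$. There are at most $qBr(35K+1)$ samples and $q=\wt O(m)$, which gives the second term.
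\end{proof}

%
\section{Overall Convergence and Exact Regularization} \label{sect:overall}

In this section we show that $B$ blocks suffice. The difficulty is that the root cannot tell whether a block has been useful. A completed block need not advance the reweighting if $\Gamma$ is too large, and an aborted block need not shrink the relevant sublevel set if $\Gamma$ is too small. In both cases, however, the update moves $\Gamma$ towards the correct scale.

\begin{proposition} \label{prop:convergence}
On the event in Lemma~\ref{lem:round}(iii), Algorithm~\ref{algo:main} outputs the solution of (\ref{eqn:projection}).
\end{proposition}

\begin{proof}
Let $g:=F_*-F$, which is nonincreasing during the run. If $g=0$ at the end, then $y_J$ solves (\ref{eqn:projection}), by the strict convexity of $f$. Suppose instead that $g>0$ throughout, so that $2^{-\Lambda}\le g\le2^{2\Lambda}$. We divide the blocks into four types, where $\Gamma$ and $\gamma$ denote the values used in the block:
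\[
\begin{array}{ll}
 \mbox{type 1: completed, and $g>\gamma$ at its end;}\quad & \mbox{type 3: aborted, and $g\le\Gamma/2$ at its start;}\\[2pt]
 \mbox{type 2: completed, and $g\le\gamma$ at its end;}\quad & \mbox{type 4: aborted, and $g>\Gamma/2$ at its start.}
\end{array}
\]
Let $B_1,\ldots,B_4$ be their numbers. We derive three inequalities among them.

\gap

{\it Scale}. Consider
\[
 \theta:=\frac1\kappa\log\frac{\Gamma}{2g}-1 .
\]
Initially $|\theta|\le3\Lambda/\kappa+1\le4\sqrt m$. The changes of $g$ move $\theta$ by at most $3\Lambda/\kappa\le3\sqrt m$ in total. The update of $\Gamma$ lowers $\theta$ by one after a completed block and raises it by one after an aborted block. Just before the update in a block of type 2, we have $\theta\ge1$. At the start of a block of type 4, we have $\theta<-1$. Therefore, apart from the changes of $g$, a block of type 2 or 4 lowers $|\theta|$ by one, and any other block raises it by at most one. Since $|\theta|\ge0$ at the end,
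\begin{equation} \label{eqn:count_scale}
 B_2+B_4\le B_1+B_3+7\sqrt m .
\end{equation}

{\it Volume}. Consider $\Phi:=\log\vol S(F_*+\Gamma)$. By Proposition~\ref{prop:soln_property}(iv), $\Phi\le2m\Lambda$ initially and $\Phi\ge-4m\Lambda$ always. Adding constraints or lowering $\Gamma$ does not increase $\Phi$. By Proposition~\ref{prop:soln_property}(iii), raising $\Gamma$ increases $\Phi$ by at most
$m\log\frac{g+2^\kappa\Gamma}{g+\Gamma}\le K$.

Now take a block of type 3. Its level satisfies $F_*+\Gamma/2\le\tau\le F_*+\Gamma$, so that $\Phi\ge\log v_0$ at its start. Throughout the block, $\tau-F\ge\Gamma/2>\gamma$ and $F_*+\Gamma-F\le3\Gamma/2$. The block is therefore aborted by the volume test. At that moment, before $\Gamma$ is raised,
\[
 \Phi\le\log\vol S(\tau)+m\log3\le\log v_0-4K+m\log3\le\log v_0-3K .
\]
Summing over the run gives $3KB_3\le K(B_3+B_4)+6m\Lambda$, and hence
\begin{equation} \label{eqn:count_volume}
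 2B_3\le B_4+6\sqrt m .
\end{equation}

{\it Weights}. This part is Clarkson's argument \cite{Clarkson95}. By Proposition~\ref{prop:soln_property}(i), there is a set $I_*$ of at most $m$ constraints with $F(I_*)=F_*$. Every point broadcast in a block of type 1 satisfies $f(\wh y)\le F+\gamma<F_*$, and so violates a constraint in $I_*$. Hence some owner of a constraint in $I_*$ has final weight at least $2^{B_1r/m}$. On the other hand, the final total weight is at most $p(1+\eta)^{Br}$. Using $\log(1+\eta)\le3\eta/2$, we obtain
\begin{equation} \label{eqn:count_weight}
 B_1\le\sqrt m\log p+B/8 .
\end{equation}

By (\ref{eqn:count_scale}) and (\ref{eqn:count_volume}), $B_3\le B_1+13\sqrt m$. Applying (\ref{eqn:count_scale}) again, and then (\ref{eqn:count_weight}), we have
\[
 B\le2(B_1+B_3)+7\sqrt m\le4B_1+33\sqrt m\le4\sqrt m\log p+B/2+33\sqrt m .
\]
Thus $B\le\sqrt m\,(8\log p+66)$, which contradicts the definition of $B$.
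\end{proof}

It remains to pass from projections to linear objectives. Exact regularization of linear programs is classical; see \cite{FriedlanderTseng07} and \cite[Section 3]{ShenHuK20}. We need a version with explicit parameter sizes that also detects infeasibility, and we include its proof.

Given an LP, let $T:=2^L+1$ and define the polyhedron
\[
 P:=\big\{(y,t)\in\R^{m+1}\,\big|\ t\le T,\ \ a_j^Ty+t\le c_j+T,\ \forall\,j\big\}.
\]
Its right-hand sides are positive, and its data have absolute value at most $2^{L+2}$. Its section at $t=T$ is the feasible set of the LP.

\begin{lemma} \label{lem:exact_reg}
There is an integer $\beta=O(m(L+\log m))$, depending only on $m$ and $L$, with the following property. Let $I$ be a set of constraints as in Proposition~\ref{prop:soln_property}(i) for the projection of $(2^\beta b,2^{2\beta})$ onto $P$. From $I$ and $b$ one can decide whether the LP is infeasible or unbounded, and otherwise compute an optimal solution. This solution is also optimal for the LP restricted to the constraints in $I$.
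\end{lemma}

\begin{proof}
Project $(Mb,M')$ onto the affine set on which the constraints in $I$ are active. The result is $\zeta=M'\zeta_2+M\zeta_1+\zeta_0$. Here $\zeta_2$ and $\zeta_1$ are the orthogonal projections of $(0,1)$ and $(b,0)$ onto the parallel linear subspace. By Cramer's rule, the feasibility of $\zeta$ and the nonnegativity of its multipliers are inequalities of the form $\alpha_2M'+\alpha_1M+\alpha_0\ge0$ with integer coefficients. For a suitable $\beta=O(m(L+\log m))$, all these coefficients have absolute value below $2^{\beta-1}$.

Whenever $M\ge2^\beta$ and $M'\ge2^\beta M$, the sign of such an expression is that of its first nonzero coefficient. The inequalities hold at $(M,M')=(2^\beta,2^{2\beta})$, and hence throughout this range. There $\zeta$ is the projection onto $P$, that is, $\zeta\in P$ and
\begin{equation} \label{eqn:VI}
 \big((Mb,M')-\zeta\big)^T(\zeta'-\zeta)\le0,\qquad\forall\,\zeta'\in P .
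\end{equation}

The last coordinate of $\zeta_2$ equals $\|\zeta_2\|_2^2$. Since $t\le T$ on $P$, we have $\zeta_2=0$. Dividing (\ref{eqn:VI}) by $M'$ and letting $M'\to\infty$ shows that $\zeta$ maximizes $t$ on $P$ for every $M\ge2^\beta$. Thus $\zeta_1=(y_1,0)$ and $\zeta_0=(y_0,t_0)$, and the LP is feasible if and only if $t_0=T$.

Suppose that $t_0=T$. Then $My_1+y_0$ is feasible for all $M\ge2^\beta$, and $b^Ty_1=\|y_1\|_2^2$. If $y_1\ne0$, the LP is unbounded. If $y_1=0$, take $\zeta'=(y',T)$ in (\ref{eqn:VI}), divide by $M$, and let $M\to\infty$. This shows that $y_0$ is optimal. Finally, (\ref{eqn:VI}) holds for every $\zeta'$ satisfying the constraints in $I$, which proves the last assertion.
\end{proof}

\begin{theorem} \label{thm:upper}
For all $m,n,L\ge1$ and $p\ge2$, and on every connected network of diameter $\Delta$, each of LASSO, BP and LP is solved exactly, with probability at least $0.99$, by a scheme whose cost is at most
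\[
 O\big(p\,m^{5/2}\,(L+\log(mp))\log p\big)+\wt O\big(\Delta\,m^5L^2\big).
\]
In the coordinator model, the cost is $\wt O(p\,m^{5/2}L+m^5L^2)$.
\end{theorem}

\begin{proof}
For the LASSO, run Algorithm~\ref{algo:main} on the dual problem, with $\Lambda=O(m(L+\log m))$. By Proposition~\ref{prop:convergence}, $y_J$ is the dual solution with probability at least $0.99$. The root then computes a set $I$ and multipliers as in Proposition~\ref{prop:soln_property}(i). These multipliers, with the signs of the corresponding constraints, define a vector $x$ such that
\[
 b-Ax=y_J,\qquad\|A^Ty_J\|_\infty\le\lambda,\qquad a_j^Ty_J=\lambda\,\mathrm{sgn}(x_j)\ \mbox{ whenever }x_j\ne0 .
\]
Hence $x$ solves the LASSO.

For LP, run Algorithm~\ref{algo:main} on the projection problem of Lemma~\ref{lem:exact_reg}, giving the constraint $t\le T$ to any one agent. Again $\Lambda=O(m(L+\log m))$ is admissible, and the root obtains the answer from $I$.

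For BP, solve its dual LP in this way. The dual problem restricted to $I$ has the same optimal value. By linear programming duality, BP therefore has a solution supported on the columns appearing in $I$, and the root computes a basic one.

For both LASSO and BP, the root sends at most $m$ nonzero entries, each with $O(m(L+\log m))$ bits, to their owners. An entry is identified by its column and is sent along the route on which that column arrived. All other entries are zero. This last step is within the bound of Proposition~\ref{prop:cost}.
\end{proof}

\begin{remark} \rm
The root stores at most $Br(35K+1)=\wt O(m^{5/2}L)$ constraints, whatever the value of $n$. No second distributed stage is needed for primal recovery, since the stored columns already support a solution.
\end{remark}

\begin{remark} \rm \label{remark:gap}
The proof of Theorem~\ref{thm:lower} only uses the task of checking one candidate: whether the LASSO solution on $O(m)$ given columns remains optimal for the whole matrix. A coordinator can do this check with $O(pm^2L)$ bits by broadcasting those columns, or with $O(pnmL)$ bits by collecting all columns. Hence the lower bound is tight for checking, for every $n$. A stronger lower bound would have to use the difficulty of finding the support.
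\end{remark}

%
\section{Conclusions} \label{sect:conclusions}

We have established new lower and upper bounds on the communication needed to solve column partitioned sparse optimization problems and linear programs exactly. Under the size assumptions of Theorem~\ref{thm:lower}, agents with at most $m$ columns cannot do better, in the worst case and up to a constant factor, than sending their columns to a coordinator. With arbitrarily many columns, the cost per agent in a sufficiently large coordinator network is at least of order $m^2L$ and at most $\wt O(m^{5/2}L)$. We have not determined the exponent between $2$ and $5/2$. Reducing the additive term, and implementing the scheme with polynomial local computation, are further open questions.

\end{document}
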